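# Command Governors inside a Feedback Loop: Convergence, Oscillations and an Angle Test

Claude

*Autonomous unpublished manuscript*

## I. Introduction

A Command Governor (CG) [1, 2] protects a stabilized system from violating its constraints. It receives a set-point and passes on the nearest command that is safe at the current state. Garone and Kolmanovsky [3] observed that its convergence proof rests on a single inequality, and they turned that inequality into an acceptance test. With this test and a mild progress condition, the optimizer may be inexact and the safe set need not be invariant. Non-invariant sets had been used earlier with the Scalar Reference Governor (SRG) [4], and another treatment of early termination is given in [5].

The convergence theorem of [3] assumes that the set-point is eventually constant. Set-points, however, often come from a pilot or a planner who reacts to the vehicle's response. The governor is then part of a feedback loop, and constancy of the set-point has to be proved. This Note asks for which outer loops the acceptance test still guarantees convergence.

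Let $m$ be the number of commands and $Q$ the weight in the CG cost. Suppose that the outer loop is linear, with a stable, strictly proper transfer matrix $L(z)$, and that it is stable when closed without the governor. Let $\Pi(\omega)$ be the Hermitian part of $Q(I+L(z))/(1-z^{-1})$ at $z=e^{j\omega}$. Under the usual assumptions on the plant and the safe set, we prove the following.

1. If $\Pi(\omega)\succ0$ on $(0,\pi]$, the command converges for every safe set and every solver allowed in [3].
2. For $m\ge3$ this condition is sharp. If $\Pi$ has a negative eigenvalue at even one frequency, a suitable polyhedral limit on the command increments produces a sustained oscillation. This happens with exact optimization and an invariant convex safe set, from an open set of initial states. For $m=1$ and $m=2$ this converse is false.
3. For $m\ge2$, outer loops of arbitrarily small gain can cause oscillation under suitable constraints. An additional angle test, with a parameter $\mu\in(0,1]$, guarantees convergence for all outer loops of $\ell_1$ gain below $\mu$, including nonlinear ones. For $m\ge2$ and $\mu<1$, no larger threshold is possible.

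The closest work on governors that we know is by Kalabić and Di Cairano [6], who accommodate a human operator by changing the architecture. We analyze the CG in its usual position. Oscillations caused by a pilot acting through a rate limit are well documented [7].

The first result uses a classical passivity argument, of the kind developed for hysteresis [8], counterclockwise dynamics [9] and negative imaginary systems [10]. The main contribution is the second. Frequency criteria are known to be exact for uncertainties described by integral quadratic constraints [11]. For constraints that hold at every instant, as the acceptance test does, they are usually conservative; see [12] for a recent example. Kharitenko and Scherer [13] obtain exactness of the O'Shea–Zames–Falb test after replacing the linear system by sufficiently many copies of itself. Here the given loop is not enlarged, and three commands suffice. As in [13, 14], we first construct a periodic signal and then a nonlinearity that sustains it. The new steps are to use a steady tracking error to turn an averaged inequality into a pointwise one, and to realize the resulting signal by a CG.

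Section II states the model. Sections III and IV treat sufficiency and necessity of the frequency condition. Section V introduces the angle test, Section VI gives an example, and Section VII concludes.

## II. Preliminaries

The stabilized plant and its constraints are

$$x(t+1)=f(x(t),v(t)),\qquad (x(t),v(t))\in\mathcal C,$$

where $v(t)\in\mathbb R^m$ is the applied command. Let $O_\infty$ be the set of pairs $(x,v)$ from which holding $v$ satisfies the constraints forever. The governor uses a safe set $P\subseteq O_\infty$, called *invariant* if $(x,v)\in P$ implies $(f(x,v),v)\in P$. We assume throughout:

- **A1.** Each $v$ has a unique equilibrium $x_v$, which is Lipschitz in $v$. If $v(t)-v(t-1)\to0$, then $x(t)-x_{v(t)}\to0$.
- **A2.** The sets $R_P=\{v:(x_v,v)\in P\}$ and $P_x=\{v:(x,v)\in P\}$ are closed and convex, and $P_x\subseteq R_P$.
- **A3.** There is $\varepsilon>0$ such that $(x,v)\in P$ whenever $v\in R_P$ and $\|x-x_v\|\le\varepsilon$.

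These are the assumptions of [3], with the inclusion $P_x\subseteq R_P$ added. It can always be arranged by deleting from $P$ the pairs with $v\notin R_P$. Assumption A1 holds for $f(x,v)=Ax+Bv$ with $A$ Schur.

Fix $Q=Q^{\rm T}\succ0$ and let $\|u\|_Q^2=u^{\rm T}Qu$. For the set-point $r(t)$, write

$$d(t)=v(t)-v(t-1),\qquad w(t)=r(t)-v(t),\qquad r^*(t)=\arg\min_{v\in R_P}\|r(t)-v\|_Q .$$

The **conventional CG** uses an invariant $P$ with $P_{x(0)}\neq\emptyset$. At each $t\ge0$ it applies the minimizer of $\|r(t)-v\|_Q$ over $P_{x(t)}$.

The **modified CG** of [3] starts from $(x(0),v(0))\in P$. At each $t\ge1$ it either holds $v(t-1)$ or applies a point of $P_{x(t)}$ that passes the test

$$\|v(t)-r(t)\|_Q^2\le\|v(t-1)-r(t)\|_Q^2-\|d(t)\|_Q^2 .$$

It must also make progress near equilibrium. That is, there are $\varepsilon',\delta'>0$ such that $\|x(t)-x_{v(t-1)}\|<\varepsilon'$ implies

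$$\|v(t)-r^*(t)\|_Q^2\le\max\{0,\ \|v(t-1)-r^*(t)\|_Q^2-\delta'^2\}.\tag{1}$$

By "a CG" we mean either scheme. Expanding the squares shows that the acceptance test is equivalent to

$$d(t)^{\rm T}Q\,w(t)\ge0.\tag{2}$$

Every CG satisfies (2) for $t\ge1$. For the conventional CG, it is the optimality condition evaluated at the feasible point $v(t-1)$. Every CG also keeps $(x(t),v(t))\in O_\infty$ and $v(t)\in R_P$, however $r$ is generated. Only convergence is in question.

By the **SRG** we mean the rule that applies the point of $P_{x(t)}\cap[v(t-1),r^*(t)]$ closest to $r^*(t)$, and holds the command if there is none. It is a modified CG. Condition (2) follows from $(r(t)-r^*(t))^{\rm T}Q(r^*(t)-v(t-1))\ge0$, and (1) follows from A1 and A3 with $\varepsilon'=\varepsilon/2$.

In Sections III and IV the set-point is generated by

$$\xi(t+1)=F\xi(t)+Gv(t),\qquad r(t)=r_0-H\xi(t),\tag{3}$$

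where $r_0$ is constant. The state $\xi$ describes the operator together with the part of the plant that the operator observes. We assume:

- **A4.** The matrices $F$ and $F-GH$ are Schur.

Put $L(z)=H(zI-F)^{-1}G$. By A4, both $L$ and $(I+L)^{-1}$ are analytic on $|z|\ge1$. The ungoverned loop, in which $v=r$, converges to $v^\circ=(I+L(1))^{-1}r_0$. With $\operatorname{He}X=(X+X^*)/2$, define

$$S=Q(I+L(1)),\qquad M(z)=\frac{Q(I+L(z))}{1-z^{-1}},\qquad \Pi(\omega)=\operatorname{He}M(e^{j\omega}).$$

We say that a solution **settles** if $v(t)$ converges and $v(t)=r^*(t)$ for all large $t$.

## III. CG Convergence in Feedback

We first isolate the last step of the usual convergence proof [1, 3], in a form that allows $r$ to vary.

**Lemma 1.** *For any CG, if $r$ and $v$ are bounded and $d(t)\to0$, then $v(t)=r^*(t)$ for all large $t$.*

*Proof.* By A1, both $x(t)-x_{v(t)}$ and $x(t)-x_{v(t-1)}$ tend to zero.

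For the modified CG, (1) therefore holds for large $t$. The difference between the two squared norms in (1) tends to zero. Hence the left side eventually exceeds the second argument of the maximum, and so it must vanish.

For the conventional CG, A3 shows that for large $t$ the set $P_{x(t)}$ contains a neighborhood of $v(t)$ relative to $R_P$. Thus $v(t)$ is a local minimizer of $\|r(t)-v\|_Q$ on $R_P$, and by convexity it equals $r^*(t)$. ∎

**Theorem 1.** *Let A1–A4 hold, and suppose that*

$$\Pi(\omega)\succ0\quad\text{for all }\omega\in(0,\pi].\tag{4}$$

*Then $S=S^{\rm T}\succ0$, and every solution of any CG in feedback with (3) settles. The command converges to the minimizer of $\|v-v^\circ\|_S$ over $R_P$.*

*Proof.* 1) *The matrix $S$.* The transfer matrix

$$N(z)=M(z)-\frac12\,\frac{1+z^{-1}}{1-z^{-1}}\,S$$

is proper and stable, because the pole at $z=1$ cancels. On the unit circle,

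$$\Pi(\omega)=\operatorname{He}N(e^{j\omega})-\frac j4\cot\frac\omega2\,(S-S^{\rm T}).\tag{5}$$

The Hermitian matrix $j(S-S^{\rm T})$ has zero trace. If it were nonzero, it would be indefinite, and $\Pi$ would have a negative eigenvalue for small $\omega$. Hence $S=S^{\rm T}$ and $\Pi=\operatorname{He}N$.

The matrix $M^{-1}=(1-z^{-1})(I+L)^{-1}Q^{-1}$ is analytic on $|z|\ge1$, including infinity. It vanishes at $z=1$, and elsewhere on the circle $\operatorname{He}M^{-1}=M^{-1}\Pi M^{-*}\succeq0$. The minimum principle for harmonic functions gives $\operatorname{He}M^{-1}\succeq0$ for $|z|>1$. Dividing by $1-z^{-1}$ and letting $z\downarrow1$ along the real axis gives $S^{-1}\succeq0$. Thus $S\succ0$.

2) *Boundedness.* Let $e(t)=v(t)-v^\circ$. In this proof set $e(t)=0$ for $t<0$, so that $d(0)=e(0)$. Equation (3) gives $Qw=-Q(I+L)e-\theta$, where $\theta$ is an exponentially decaying free response. Equivalently,

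$$Qw(t)=-\tfrac12S\big(e(t)+e(t-1)\big)-(Nd)(t)-\theta(t).\tag{6}$$

Multiply by $d(t)^{\rm T}$, sum over $0\le t\le K$, and use (2) for $t\ge1$. This yields

$$\tfrac12\|e(K)\|_S^2+J_K\le C\Big(1+\max_{t\le K}\|e(t)\|\Big),\qquad J_K=\sum_{t=0}^Kd(t)^{\rm T}(Nd)(t),$$

with $C$ independent of $K$. Let $\hat d_K$ be the Fourier transform of $d$ truncated at $K$. Causality and Parseval's identity give

$$J_K=\frac1{2\pi}\int_{-\pi}^{\pi}\hat d_K^*\,\Pi\,\hat d_K\,d\omega\ge0 .$$

It follows that $e$ and $J_K$ are bounded. Since $F$ is Schur, $r$ is bounded too.

3) *The increments vanish.* The matrix $\Pi=\operatorname{He}N$ is bounded. Its determinant is real analytic and is positive for $0<|\omega|\le\pi$, so any zero at $\omega=0$ has finite order. Hence

$$\Pi(\omega)\succeq c\,|1-e^{-j\omega}|^{2\ell}I$$

for some $c>0$ and integer $\ell\ge0$. Writing $\Delta$ for the backward difference, we get $c\sum_{t\le K}\|\Delta^\ell d(t)\|^2\le J_K$. Therefore $\Delta^{\ell+1}e(t)\to0$.

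Suppose that a sequence $u$ is bounded and $\Delta^2u\to0$. For each fixed $i\geq 1$ we have $u(t+i)-u(t)-i\,\Delta u(t)\to0$, so $\limsup\|\Delta u\|\le2\sup\|u\|/i$. Hence $\Delta u\to0$. Applying this successively to $\Delta^{\ell-1}e,\dots,e$ gives $d(t)\to0$.

4) *The limit.* By Lemma 1, $v(t)=r^*(t)$ for large $t$. At such times $w(t)^{\rm T}Q(u-v(t))\le0$ for all $u\in R_P$. By (6), $Qw(t)+Se(t)\to0$. Every limit point $\bar v\in R_P$ of $v$ therefore satisfies

$$(\bar v-v^\circ)^{\rm T}S(u-\bar v)\ge0\quad\text{for all }u\in R_P.$$

This characterizes the unique minimizer in the statement. ∎

**Remark 1:** For $L=0$ we have $\Pi=Q/2$, which recovers the finite-time convergence in [3]. In general (4) is linear in $Q$, so it can guide the choice of weight. It is also restrictive. Under (4), the mean of $\Pi$ over the circle is $Q-S/2\succ0$. Thus $QL(1)$ must be symmetric, with $-Q\prec QL(1)\prec Q$.

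## IV. Sharpness of the Frequency Condition

Take any linear plant $f(x,v)=Ax+Bv$ with $A$ Schur, and an invariant safe set $P_0$ satisfying A2 and A3. The unconstrained case, in which $P_0$ is the whole space, is allowed. An **increment constraint** is an additional requirement

$$(d(t),d(t-1))\in D,$$

where $D\subset\mathbb R^{2m}$ is a polytope with the origin in its interior. It is a joint limit on the rate and acceleration of the command.

To enforce it, append $\zeta_1(t)=v(t-1)$ and $\zeta_2(t)=v(t-2)$ to the plant state. Put $p=v-\zeta_1$ and $q=\zeta_1-\zeta_2$. Holding the command produces the pairs $(p,q),(0,p),(0,0),\dots$, so the corresponding safe set is

$$P=\{(x,\zeta,v):\ (x,v)\in P_0,\ (p,q)\in D,\ (0,p)\in D\}.\tag{7}$$

The augmented system satisfies A1–A3 with $R_P=R_{P_0}$. The set $P$ is invariant. It is convex, polyhedral, or equal to $O_\infty$ whenever $P_0$ has the same property.

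**Theorem 2.** *Let $m\ge3$, let A4 hold, and suppose that $\Pi(\omega)$ has a negative eigenvalue for some $\omega\in(0,\pi]$. Let the plant and $P_0$ be as above, with $v^\circ\in\operatorname{int}R_{P_0}$.*

*There is a line through $v^\circ$ with the following property. For every point $\bar v\ne v^\circ$ of this line in $\operatorname{int}R_{P_0}$ and every $\delta>0$, there is an increment constraint such that:*

1. *The conventional CG with safe set (7), in feedback with (3), has a nonconstant periodic solution whose command $\tilde v$ satisfies $\|\tilde v(t)-\bar v\|<\delta$ for all $t$.*
2. *For every initial state $(x,\zeta,\xi)$ close enough to that of this solution, $v(t)-\tilde v(t)$ is constant. None of these solutions settles.*

A small oscillation can thus hold the command far from its target forever. The proof uses a lemma that converts suitable periodic signals into solutions of the conventional CG.

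**Lemma 2.** *Let $m\ge2$ and let $\tilde v$ be $T$-periodic, with increments $\tilde d$. Let $\tilde x$ and $\tilde r$ be the periodic responses of the plant and of (3), and put $g(t)=Q(\tilde r(t)-\tilde v(t))$. Suppose that for every $t$:*

- *(i) $(\tilde x(t),\tilde v(t))\in\operatorname{int}P_0$;*
- *(ii) $g(t)^{\rm T}\tilde d(t)>0$;*
- *(iii) some vector $c_t$ satisfies $c_t^{\rm T}\tilde d(t)=1$ and $c_t^{\rm T}\tilde d(s)<1$ for all $s\not\equiv t \pmod T$.*

*Then, for some increment constraint, $\tilde v$ is generated by the conventional CG in feedback with (3), and conclusion 2 of Theorem 2 holds.*

*Proof.* Indices are taken modulo $T$. Since $m\ge2$, we can perturb $c_t$, preserving (iii), so that it is not parallel to $g(t)$. Choose $b_t$ with

$$c_t^{\rm T}b_t=0,\qquad g(t)^{\rm T}b_t=1 .$$

Next choose a basis $h_{t,1},\dots,h_{t,m}$ of $\mathbb R^m$ with average $g(t)$, such that $h_{t,i}^{\rm T}\tilde d(t)>0$ and $h_{t,i}^{\rm T}b_t>0$. By (ii), it suffices to add to $g(t)$ the vertices of a small simplex in $g(t)^\perp$ centered at zero.

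For $\Lambda>0$ define the affine maps

$$\varphi_t(q)=\tilde d(t)+\Lambda\,(1-c_{t-1}^{\rm T}q)\,b_t .$$

Let $D$ be the intersection of a large box with the half-spaces

$$h_{t,i}^{\rm T}\big(p-\varphi_t(q)\big)\le0,\qquad t=1,\dots,T,\quad i=1,\dots,m.\tag{8}$$

All of these inequalities are strict at $(0,0)$ and at each point $(0,\tilde d(s))$, because $c_{t-1}^{\rm T}q\le1$ there. At $(\tilde d(s),\tilde d(s-1))$, those with $t\equiv s$ are equalities. By (iii), those with $t\not\equiv s$ are strict once $\Lambda$ is large enough. Fix such a $\Lambda$, and take the box to contain all these points in its interior.

Suppose that the state at time $t$ is within distance $\rho$ of its periodic value. Consider the candidate

$$v=v(t-1)+\varphi_t(d(t-1)).$$

It satisfies the $m$ inequalities of index $t$ with equality. If $\rho$ is small, continuity shows that it satisfies all the other conditions in (7). Moreover, $Q(r(t)-v)$ is close to $g(t)$ and is therefore a positive combination of $h_{t,1},\dots,h_{t,m}$. These are sufficient optimality conditions for the CG problem, so

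$$d(t)=\varphi_t(d(t-1)).$$

By periodicity, one $\rho>0$ serves for all $t$. In particular, the periodic signal is a solution.

Since $c_t^{\rm T}\varphi_t(q)=1$ for every $q$, we have $\varphi_{t+1}(\varphi_t(q))=\tilde d(t+1)$. As long as the state stays within $\rho$ of the periodic solution, it follows that $d(t)=\tilde d(t)$ for $t\ge1$, and hence

$$v(t)-\tilde v(t)=v(0)-\tilde v(0).$$

Because $A$ and $F$ are Schur, the state deviation is then bounded by a fixed multiple of its initial size. If that size is small enough, induction shows that the deviation stays below $\rho$ forever. ∎

*Proof of Theorem 2.* By continuity, we may assume that $\omega\in(0,\pi)$ and that $e^{j\omega}$ is a root of unity, of order $T\ge3$. Choose $a\in\mathbb C^m$ with $a^*\Pi(\omega)a<0$. After a small perturbation, $\operatorname{Re}a$ and $\operatorname{Im}a$ span a plane $\mathcal E$.

Since $m\ge3$, there is a nonzero vector $b_0\perp\mathcal E$. The line in the statement is $v^\circ+\mathbb R\,S^{-1}b_0$. For $\bar v\neq v^\circ$ on this line,

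$$b=S(v^\circ-\bar v)$$

is nonzero and orthogonal to $\mathcal E$.

Let $\mathcal M$ be the linear operator on $T$-periodic sequences of zero mean that multiplies each harmonic by the corresponding value of $M$. Any such sequence $\tilde d$ is the increment sequence of a unique periodic command $\tilde v$ with mean $\bar v$. The periodic response of (3) gives

$$g=Q(\tilde r-\tilde v)=b-\mathcal M\tilde d.\tag{9}$$

Put

$$d_1(t)=\operatorname{Re}(ae^{j\omega t}),\qquad \sigma(t)=-d_1(t)^{\rm T}(\mathcal Md_1)(t).$$

The mean of $\sigma$ is $\bar\sigma=-\tfrac12a^*\Pi(\omega)a>0$. So $d_1$ passes the acceptance test on average, although it may fail at individual instants. We remove the fluctuation by a second-order motion along $b$:

$$d_2(t)=\frac{\bar\sigma-\sigma(t)}{\|b\|^2}\,b,\qquad \tilde d=\eta d_1+\eta^2d_2 .$$

This sequence has zero mean. From (9) and $b^{\rm T}d_1(t)=0$,

$$g(t)^{\rm T}\tilde d(t)=\eta^2\big(\bar\sigma-\sigma(t)\big)+\eta^2\sigma(t)+O(\eta^3)=\eta^2\bar\sigma+O(\eta^3).$$

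Thus (ii) holds at every instant for small $\eta>0$.

As $\eta\to0$, the pair $(\tilde x,\tilde v)$ tends uniformly to $(x_{\bar v},\bar v)$, which lies in $\operatorname{int}P_0$ by A3. This gives (i) and the bound $\|\tilde v(t)-\bar v\|<\delta$.

Finally, the orthogonal projections of the $\tilde d(t)$ onto $\mathcal E$ are $T$ distinct points of an ellipse centered at zero. Its tangent lines supply vectors $c_t\in\mathcal E$ satisfying (iii). Lemma 2 completes the proof. ∎

Theorems 1 and 2 leave undecided the boundary case in which $\Pi$ is positive semidefinite on $(0,\pi]$ and singular somewhere in that interval. They nevertheless determine the critical gain exactly.

**Corollary 1.** *Let $m\ge3$ and $L=kL_0$, where $k>0$ and A4 holds. Define*

$$\beta=\sup_{0<\omega\le\pi}\lambda_{\max}\!\left(-2Q^{-1/2}\operatorname{He}\!\left[\frac{QL_0(e^{j\omega})}{1-e^{-j\omega}}\right]Q^{-1/2}\right).$$

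*If $k\beta<1$, all solutions settle for every CG satisfying A1–A3. If $k\beta>1$, the conventional CG oscillates under some increment constraint. In particular:*

1. *If $QL_0(1)$ is not symmetric, the second case holds at every such gain $k>0$.*
2. *For a delay $L_0=z^{-\tau}I$ with $\tau\ge2$, the critical gain is $1/(2\tau-1)$, although the ungoverned loop is stable for all $0<k<1$.*

*Proof.* Since $\operatorname{Re}\,(1-e^{-j\omega})^{-1}=1/2$, the infimum over $\omega$ of the least eigenvalue of $2Q^{-1/2}\Pi Q^{-1/2}$ is $1-k\beta$. Apply Theorems 1 and 2. In case 1, Eq. (5) gives $\beta=\infty$. In case 2,

$$\beta=\sup_{0<\omega\le\pi}\frac{\sin\big((2\tau-1)\omega/2\big)}{\sin(\omega/2)}=2\tau-1.\qquad ∎$$

At the 5 ms sampling period used in [3], a pure delay of 0.25 s therefore has critical gain $1/99$. This is a worst case over constraint sets, and a particular set may tolerate more.

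The proof of Theorem 2 uses two directions for the oscillation and a third for the correction. The third direction cannot be dispensed with.

**Theorem 3.** *For $m=2$ there are a weight $Q$ and an outer loop satisfying A4 such that $\Pi$ has a negative eigenvalue at some frequency, yet all solutions settle for every CG satisfying A1–A3.*

*Proof.* Let

$$\Phi=\begin{pmatrix}0&1\\-1&1/2\end{pmatrix},\qquad Q=I+\Phi^{\rm T}\Phi,\qquad r(t)=r_0+kQ^{-1}\Phi\,d(t-1),$$

where the outer loop stores the two preceding commands. The eigenvalues of $\Phi$ are $e^{\pm j\omega_0}$ with $\cos\omega_0=1/4$. Here $M(z)=Q/(1-z^{-1})-k\Phi z^{-1}$. If $\Phi a=e^{j\omega_0}a$ and $a\neq0$, then

$$a^*\Pi(\omega_0)a=(1-k)\|a\|^2,$$

which is negative for $k>1$. We show that all solutions settle when $k>1$ is close to 1.

Put $e=v-r_0$, $\sigma(t)=2d(t)^{\rm T}Qw(t)$ and $W(t)=\|e(t)\|_Q^2+\|\Phi d(t)\|^2$. Expansion gives

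$$\sigma(t)=-2d(t)^{\rm T}Qe(t)+2k\,d(t)^{\rm T}\Phi d(t-1),\tag{10}$$

$$W(t-1)-W(t)=\sigma(t)+\|d(t)-\Phi d(t-1)\|^2-2(k-1)\,d(t)^{\rm T}\Phi d(t-1).\tag{11}$$

We claim that there is $c>0$ such that

$$\sum_{t=1}^4\Big(\sigma(t)+\|d(t)-\Phi d(t-1)\|^2\Big)\ge c\sum_{t=0}^4\|d(t)\|^2\tag{12}$$

for all $k$ near 1 and all data $e(0),d(0),\dots,d(4)$ with $\sigma(1),\dots,\sigma(4)\ge0$.

Suppose not. By homogeneity there is a sequence of data with $k\to1$ and $\sum\|d(t)\|^2=1$ for which every term on the left tends to zero. Along a subsequence, $d(t)\to\Phi^td_0$ with $d_0\neq0$. The vectors $\Phi d_0$ and $\Phi^2d_0$ are independent, so (10) at $t=1,2$ shows that $e(0)$ stays bounded. A further subsequence gives limiting data with $k=1$, $d(t)=\Phi^td_0$ and $\sigma(1)=\dots=\sigma(4)=0$.

Extend $d(t)=\Phi^td_0$ to all $t$. Since $d(t+1)+d(t-1)=d(t)/2$, we have $e(t)=\bar e+\tfrac23(d(t)-d(t+1))$ for a constant vector $\bar e$. Substitution in (10) gives

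$$\sigma(t)=-2d(t)^{\rm T}Q\bar e+\tfrac23\big(\|d(t)\|^2-\|d(t+1)\|^2\big).$$

Write $d(t)=(s_t,s_{t+1})$, where $s_t=\kappa\cos(\omega_0t+\psi)$ and $\kappa\ne0$. Then

$$\|d(t)\|^2-\|d(t+1)\|^2=\kappa^2\sin(2\omega_0)\,\sin\big(2\omega_0(t+1)+2\psi\big).$$

So $\sigma$ is a nontrivial combination of the four distinct exponentials $e^{\pm j\omega_0t}$ and $e^{\pm2j\omega_0t}$. By the Vandermonde determinant, it cannot vanish at four consecutive instants. This proves (12).

Now take $k>1$ so close to 1 that (12) holds and $4(k-1)\|\Phi\|\le c$. Summing (11) along any solution satisfying (2) gives, for $t\ge1$,

$$W(t)-W(t+4)\ge\frac c2\sum_{s=t}^{t+4}\|d(s)\|^2 .$$

Hence $v$ is bounded, $d(t)\to0$ and $r(t)\to r_0$. The solution settles by Lemma 1. The same estimate applies to the ungoverned loop, where $\sigma=0$, and this verifies A4. ∎

## V. Command Governor with an Angle Test

Test (2) allows steps that are almost perpendicular to the remaining tracking error. A small feedback term can then keep the command circulating. To exclude such steps, fix $\mu\in(0,1]$ and require in addition that

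$$d(t)^{\rm T}Q\big(r^*(t)-v(t)\big)\ \ge\ \mu\,\|d(t)\|_Q\,\|r^*(t)-v(t)\|_Q .\tag{13}$$

For $\mu=1$, this confines $v(t)$ to the segment searched by the SRG. For $\mu<1$ and $v(t-1)\ne r^*(t)$, it allows a full-dimensional spindle around that segment. Setting $\mu=0$ gives back (2) when $r(t)\in R_P$.

**Algorithm 1.** At each $t\ge1$:

1. Compute $r^*(t)$ and the SRG command $v_s$.
2. Obtain a candidate $v'$ from any solver.
3. Apply $v'$ if it lies in $P_{x(t)}$, satisfies (2) and (13), and has $\|v'-r^*(t)\|_Q\le\|v_s-r^*(t)\|_Q$. Otherwise apply $v_s$.

This is a modified CG satisfying (13). It inherits the progress condition (1) from the SRG, and it needs neither invariance nor exact optimization.

The outer loop may now be nonlinear and time-varying. Let $\bar r\in\mathbb R^m$, and let $\bar v$ be its $Q$-projection onto $R_P$. We say that the loop has **$\ell_1$ gain at most $\gamma$** about $(\bar r,\bar v)$ if each solution satisfies

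$$\|r(t)-\bar r\|_Q\le\theta(t)+\sum_{s=1}^t\gamma_s\|v(t-s)-\bar v\|_Q,\tag{14}$$

where $\theta(t)\to0$, $\gamma_s\ge0$ and $\sum_s\gamma_s\le\gamma$.

For the linear loop (3), this holds with $\gamma_s=\|HF^{s-1}G\|_Q$ whenever these induced norms sum to less than 1. In that case $\bar v$ is the fixed point of the contraction that maps $v$ to the projection of $r_0-L(1)v$, and $\bar r=r_0-L(1)\bar v$.

**Theorem 4.** *Let $0<\mu\le1$.*

1. *Suppose that A1–A3 hold and that the outer loop satisfies (14) with $\gamma<\mu$. Then every solution of any CG satisfying (13) settles, and $v(t)\to\bar v$.*
2. *If $m\ge2$ and $\mu<\gamma<1$, there are a linear outer loop of gain $\gamma$ satisfying A4 and an increment constraint for which Algorithm 1, with an exact solver, has a nonconstant periodic solution. The conventional CG has the same solution.*

*Proof.* All norms and angles refer to the inner product defined by $Q$.

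1) Put $e=v-\bar v$ and $y=r^*-\bar v$. Projection is nonexpansive, so $\|y(t)\|\le\|r(t)-\bar r\|$. Fix $\nu\in(\gamma,\mu)$ and let $c=\sin(\arcsin\mu-\arcsin\nu)>0$. We claim that

$$\|y(t)\|<\nu\|e(t)\|\quad\Longrightarrow\quad\|e(t-1)\|\ge\|e(t)\|+c\|d(t)\|.\tag{15}$$

This is clear if $d(t)=0$. Otherwise, the nonzero vector $y(t)-e(t)$ makes an angle of at most $\arcsin\nu$ with $-e(t)$. By (13), it makes an angle of at most $\arccos\mu$ with $d(t)$. Adding the two angles gives $-\langle e(t),d(t)\rangle\ge c\|e(t)\|\|d(t)\|$. Taking the component of $e(t-1)=e(t)-d(t)$ along $e(t)$ proves (15).

Consequently, for all $t\ge1$,

$$\|e(t)\|\le\max\{\|e(t-1)\|,\ \|y(t)\|/\nu\}.\tag{16}$$

By (14) and induction, $\|e(t)\|\le\max\{\|e(0)\|,\ \sup\theta/(\nu-\gamma)\}$. So $v$ and $r$ are bounded.

Let $\rho=\limsup\|e(t)\|$, and suppose that $\rho>0$. Inequality (14) gives $\limsup\|y(t)\|\le\gamma\rho$. Choose $\rho'\in(\gamma\rho/\nu,\rho)$ and $t_0\ge1$ such that $\|y(t)\|<\nu\rho'$ for $t\ge t_0$.

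If $\|e(t)\|\le\rho'$ at some $t\ge t_0$, then (16) preserves this bound forever, contradicting the definition of $\rho$. Hence $\|e(t)\|>\rho'$ for all $t\ge t_0$, and (15) gives $\sum\|d(t)\|<\infty$. Lemma 1 then gives $e(t)=y(t)$ for large $t$, which contradicts $\|y(t)\|<\nu\rho'$. Thus $\rho=0$, and Lemma 1 shows that the solution settles.

2) Identify a plane in $\mathbb R^m$ isometrically with $\mathbb C$. Put $\alpha=\arccos\gamma$, and choose $\omega=2\pi/T$ with $T\ge3$ so large that $\cos(\alpha+\omega/2)>\mu$. Let $U$ rotate the plane through $\alpha+\omega$ and fix its orthogonal complement. The outer loop

$$r(t)=\gamma Uv(t-1)$$

has gain $\gamma$ and satisfies A4. For $\tilde v(t)=e^{j\omega t}$,

$$\tilde r(t)-\tilde v(t)=j\sin\alpha\;e^{j\alpha}\,\tilde v(t),\qquad \tilde d(t)=2j\sin\frac\omega2\;e^{-j\omega/2}\,\tilde v(t).$$

The angle between these vectors is $\alpha+\omega/2$, and the increments are the vertices of a regular polygon centered at zero. Lemma 2 therefore applies to any unconstrained linear plant with $A$ Schur.

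Here $R_P=\mathbb R^m$, so $r^*=r$. Along the periodic solution, the exact minimizer satisfies (2) and (13), and it is at least as close to $r$ as the feasible point $v_s$. Algorithm 1 accepts it at every step. ∎

**Remark 2:** Since $\mu$ can be arbitrarily small, part 2 shows that for $m\ge2$ the conventional CG has no positive gain margin valid for all constraints. Part 1 with $\mu=1$ shows that the SRG tolerates every gain below 1. In the delay example of Corollary 1, for $1/(2\tau-1)<k<1$, the SRG thus settles under the same constraints that make the exact CG oscillate.

**Remark 3:** For $m=1$, the point $r^*(t)$ lies between $v(t)$ and $r(t)$, so (2) implies (13) with $\mu=1$. Every scalar CG therefore settles for $L=kz^{-\tau}$ with $0<k<1$, although $\Pi$ takes negative values when $k>1/(2\tau-1)$. Together with Theorem 3, this shows that the hypothesis $m\ge3$ in Theorem 2 is the best possible.

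## VI. Two-Axis Example with Rate and Acceleration Limits

The polytope in Lemma 2 is tailored to the outer loop, but oscillations also occur with ordinary box limits. Take $m=2$ and $Q=I$, with the constraints

$$|d_i(t)|\le2,\qquad |d_i(t)-d_i(t-1)|\le2,\qquad i=1,2,$$

on the two components of the increment, and the cross-coupled outer loop

$$r(t)=-0.6\begin{pmatrix}1&1\\-1&1\end{pmatrix}v(t-1).$$

Its gain is $0.6\sqrt2<0.85$, so the ungoverned loop contracts to zero. Holding the command after an admissible step is always admissible. Hence the constraints themselves define $P=O_\infty$.

Suppose that $v(t-2)=(-1,-1)$ and $v(t-1)=(1,-1)$. Then $r(t)=(0,1.2)$, and the feasible commands form the box $[1,3]\times[-3,1]$. The conventional CG applies $v(t)=(1,1)$.

The new pair of stored commands is the old pair rotated by $90^\circ$. The constraints, cost and outer loop are all symmetric under this rotation. The command therefore repeats the cycle

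$$(1,1),\quad(-1,1),\quad(-1,-1),\quad(1,-1).$$

Every step passes the test of [3], with $d^{\rm T}w=0.4$. The cosine of the angle between $d$ and $w$, however, is only $1/\sqrt{26}\approx0.2$. By Theorem 4, Algorithm 1 with $\mu=0.85$ drives the command to zero from every admissible initial condition, with any solver.

## VII. Concluding Remarks

The acceptance test of the inexact CG is a passivity inequality. For a stable linear outer loop and at least three commands, the corresponding frequency condition decides, apart from a boundary case, whether convergence holds for all constraints and solvers. When it is strictly violated, even the exact CG with an invariant safe set can oscillate. In this worst-case sense, inexact optimization and loss of invariance cost no gain margin. The margin can nevertheless be zero, and the angle test replaces it by a prescribed small-gain margin. An exact criterion for one or two commands, or for a fixed constraint set, is not given here.
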